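# A short proof that conflict-free V-structure selection is NP-hard

Claude

*Autonomous unpublished manuscript*

**Keywords:** V-structure; Conflict resolution; NP-hardness; Max-Cut

## Abstract

Cai, Zhang and Hao formulated causal gene identification as the selection of a best conflict-free subset from a given list of weighted V-structures, and showed this problem to be NP-hard. Their argument sketches a reduction from independent set and relies on an unproved lemma about the existence of samples. We give a simpler and complete proof. A single rule turns a graph into a list of V-structures whose optimum is the number of edges plus the maximum cut. A single formula then produces a fixed number of samples that support every listed V-structure with the same weight. The proof covers every significance measure that depends only on the conditional independence level, as defined below, and takes some value strictly between 1/2 and 1. It also covers the two concrete measures of Cai et al.

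## 1. Introduction

Gene expression data have many variables and few samples, so the V-structures found by independence tests often disagree about the direction of an edge. Cai, Zhang, and Hao (2013) resolve such disagreements by weighting the V-structures and keeping a best conflict-free subset. Their main result, Theorem 1 of that paper, states that this selection problem is NP-hard. They use it to justify a greedy algorithm.

The original proof has two steps, and each leaves work to the reader. Firstly, it encodes an independent set instance by a pair of genes for each edge and a group of genes for each vertex, and asserts that the optima agree. The direct reading, with one V-structure per vertex, cannot handle every graph. Indeed, a V-structure in conflict with $a\to c\leftarrow b$ has collider $a$ or $b$, and V-structures with a common collider never conflict, so $K_4$ is not a conflict graph. Secondly, the proof obtains samples from a general realization lemma, which is stated without a full proof or a bound on the sample size.

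In this paper, we replace each step by a few explicit lines. We reduce from Max-Cut, using one type of V-structure and counting the optimum exactly. We then copy one fixed example to all the V-structures at once by modular subtraction, so no general realization lemma is needed. As in the original formulation, the list of V-structures is part of the input, and the samples may support others outside the list. The only external result used is the hardness of Max-Cut.

## 2. Related work

The problem, the significance measures and the plan of giving all V-structures the same weight come from Cai et al. (2013). So does the use of parity to create conflicting V-structures. Other weighted approaches to conflicting test results include those of Hyttinen, Eberhardt, and Järvisalo (2014) and Triantafillou and Tsamardinos (2015).

The closest independent hardness result known to us is due to Radhakrishnan, Solus, and Uhler (2017). They show, through minimum vertex covers, that maximizing the number of immoralities on a given skeleton is NP-hard. That problem involves neither samples nor significance measures.

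Our devices are classical. The reduction is the usual encoding of a cut edge by two 2-clauses, followed by the choice of one literal per clause as in Karp (1972). Max-2-SAT is a common starting point for orientation problems; see, e.g., Mertzios, Molter, Renken, Spirakis, and Zschoche (2021). The sample construction is a one-time pad (Shannon, 1949), and Evans (2021) uses similar modular arithmetic in hidden variable models.

## 3. Preliminaries

A sample set is a finite table whose columns are discrete genes. Probabilities refer to a uniformly chosen sample, and information is measured in bits.

**Definition 1 (V-structure).** A V-structure $a\to c\leftarrow b$ consists of two arcs on three distinct genes, and $c$ is its *collider*. A sample set *supports* it with conditioning set $Z$ if $a\perp b\mid Z$ and $a\not\perp b\mid Z\cup\{c\}$. Two V-structures *conflict* if one contains the reverse of an arc of the other.

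**Definition 2 (V-structure selection).** Given a list $\mathbb S$ of V-structures with weights $s_t\in[1/2,1]$, find a conflict-free $R\subseteq\mathbb S$ maximizing

$$F(R)=\prod_{t\in R}s_t\prod_{t\in\mathbb S\setminus R}(1-s_t).\tag{1}$$

Cai et al. derive the weights from a *significance measure*, which maps the conditional independence level of a V-structure to $[1/2,1]$. Their *consistency condition* requires every weight to be attainable. They leave the word "level" informal, and we give it the following meaning.

**Definition 3 (Level).** Each value of $Z$ determines a stratum of samples, and hence a table of relative frequencies of $(a,b,c)$. The *level* is the distribution of this table over the strata, weighted by their probabilities. Tables that differ only by renaming the values of $a$, $b$ or $c$ are identified.

The level determines whether the V-structure is supported. It also determines $I(a;b\mid Z)$ and $I(a;b\mid Z,c)$. From the consistency condition we need only that some supported V-structure, in some sample set, has weight strictly between $1/2$ and $1$.

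For a simple graph $H=(V,E)$ and a map $x:V\to\{0,1\}$, let $\operatorname{cut}(x)$ count the edges $uv$ with $x(u)\ne x(v)$. Computing $\max_x\operatorname{cut}(x)$ is NP-hard (Garey, Johnson, & Stockmeyer, 1976), even when $H$ has maximum degree three (Yannakakis, 1978; see also Alimonti & Kann, 1997).

## 4. Combinatorial construction and hardness

### 4.1. Conflicts from a graph

Take two genes $v_0,v_1$ for each vertex $v$ of $H$. For each ordered pair $(u,v)$ of adjacent vertices and each $i\in\{0,1\}$, define

$$t(u,v,i):\qquad u_i\to v_i\leftarrow v_{1-i}.$$

Let $\mathbb S(H)$ be the list of these $4|E|$ V-structures.

**Lemma 1.** *A largest conflict-free subset of $\mathbb S(H)$ has $|E|+\max_x\operatorname{cut}(x)$ members.*

**Proof.** The reverse of the first arc of $t(u,v,i)$ occurs only in $t(v,u,i)$. The reverse of its second arc occurs exactly in the V-structures with collider $v_{1-i}$. A conflict-free set therefore uses at most one of $v_0,v_1$ as a collider, for each $v$. So for some $x:V\to\{0,1\}$ it is contained in

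$$\mathbb S_x=\{\,t(u,v,x(v)) : u,v\text{ adjacent}\,\}.$$

The set $\mathbb S_x$ has two members for each edge $uv$. These two conflict exactly when $x(u)=x(v)$, and $\mathbb S_x$ has no other conflicts. Its largest conflict-free subsets thus keep two members for each cut edge and one for each other edge, which gives $|E|+\operatorname{cut}(x)$. ∎

### 4.2. Samples from one example

Fix any sample set $T$ on three variables $A,B,C$ and a possibly empty set $Z$ of further variables. Code the values of $A,B,C$ in $\mathbb Z_q$.

**Lemma 2.** *If $H$ has maximum degree at most three, one can construct in polynomial time a set of $q^8|T|$ samples, and a conditioning set $Z_t$ for each $t=(a\to c\leftarrow b)\in\mathbb S(H)$, such that:*

1. *the table of counts of $(a,b,c,Z_t)$ depends only on $T$, and $a,b,c$ are uniform on $\mathbb Z_q$;*
2. *the level of $t$ given $Z_t$ equals the level of $A\to C\leftarrow B$ given $Z$ in $T$.*

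**Proof.** Greedily find a proper colouring $\chi:V\to\{1,2,3,4\}$. Create one sample for each pair consisting of a sample $(A,B,C,Z)$ of $T$ and an array $U\in\mathbb Z_q^{\{1,2,3,4\}\times\{0,1\}}$. Copy the columns $Z$, and give gene $v_i$ the value $U_{\chi(v),i}$. For each $t=(a\to c\leftarrow b)$, add three genes with values

$$P_t=(a-A,\ b-B,\ c-C),$$

and let $Z_t$ consist of $Z$ and these three genes.

Since $\chi$ is proper, $a,b,c$ read three different coordinates of $U$. In particular they are uniform. Moreover, each sample of $T$ and each $p\in\mathbb Z_q^3$ give exactly $q^5$ samples with $P_t=p$, and in these

$$(a,b,c)=(A,B,C)+p.$$

This description involves neither $t$ nor $H$, which proves the first claim. It also shows that each stratum of $T$ is replaced by $q^3$ equally likely strata, each carrying the same frequency table with its values shifted by $p$. The level is therefore unchanged. ∎

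### 4.3. Combining the constructions

**Theorem 1.**

*(a) V-structure selection is NP-hard, even when all weights equal any one fixed $s\in(1/2,1)$.*

*(b) Fix a significance measure that is a function of the level and satisfies the consistency condition, or merely gives some supported V-structure a weight in $(1/2,1)$. The problem remains NP-hard when the input must include samples and conditioning sets that support the listed V-structures and yield their weights. The number of samples can be a constant depending only on the measure.*

**Proof.** Give every member of $\mathbb S(H)$ the weight $s$. Then

$$F(R)=(1-s)^{4|E|}\left(\frac{s}{1-s}\right)^{|R|},$$

which is strictly increasing in $|R|$. By Lemma 1, an optimal $R$ satisfies $|R|-|E|=\max_x\operatorname{cut}(x)$. This proves (a).

For (b), fix a sample set $T$ supporting a V-structure of weight $s\in(1/2,1)$, and let $H$ have maximum degree three. In the samples of Lemma 2, every member of $\mathbb S(H)$ is supported and has weight $s$. The same reduction applies. ∎

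The two concrete measures of Cai et al. also involve marginal entropies or the sample size, so we check them directly.

**Corollary 1.** *The conclusion of Theorem 1(b) holds for the measures $SI$ and $ST$ defined below, with binary genes and $2^{14}$ samples.*

**Proof.** Let $T$ have 64 samples, with $Z=\emptyset$ and $q=2$. Each value of $(A,B)$ occurs 16 times, with $C=A\oplus B$ in 15 of them and $C=A\oplus B\oplus1$ in the remaining one. Writing $h$ for the binary entropy, Lemma 2 gives $2^{14}$ samples in which

$$I(a;b\mid Z_t)=0,\qquad I(a;b\mid Z_t,c)=1-h(1/16)\approx0.663.$$

All V-structures have the same table of counts, so each measure gives them a common constant weight. It remains to place this weight in $(1/2,1)$.

**Information theory approach:** The measure is

$$SI=\frac{I(a;b\mid Z_t,c)-I(a;b\mid Z_t)}{\min(H(a),H(b))},$$

where $H(\cdot)$ denotes entropy. Both entropies equal 1, so $SI\approx0.663$.

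**Independence test approach:** The measure multiplies the significance of the independence by that of the dependence. That is, $ST=p_0(1-p_1)$, where $p_0$ and $p_1$ are the $p$-values of the $G^2$ tests of $a\perp b$ given $Z_t$ and given $Z_t\cup\{c\}$. The first statistic is 0, so $p_0=1$. The second is $2^{15}(\ln2)(1-h(1/16))>15000$ on 16 degrees of freedom, so $0<p_1<0.05$. Hence $0.95<ST<1$. ∎

## 5. Conclusions and discussion

The hardness of V-structure selection follows from one family of triples, $u_i\to v_i\leftarrow v_{1-i}$, and one formula for the conditioning genes, $P_t=(a-A,b-B,c-C)$. The first makes the optimum a maximum cut. The second transfers any single example to the whole list, with a number of samples that does not grow with the number of genes.

The Appendix, which is not needed for Theorem 1, gives two variants. One handles measures based on raw test statistics. The other shows that part (a) persists when the list must contain *all* V-structures supported by the samples. We do not prove hardness under that extra requirement together with the weights $SI$ or $ST$; the original theorem does not impose it.

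## Appendix. Two other sample constructions

Let $\mathbb S=\mathbb S(H)$, where $H$ has at least one edge.

**Measures based on raw statistics:** Suppose the measure is a function of the two $G^2$ statistics, and gives a supported V-structure in $T$ a weight in $(1/2,1)$. Stack one copy of $T$ for each $t=(a\to c\leftarrow b)\in\mathbb S$. In copy $t$, set $(a,b,c)=(A,B,C)$ and set the other genes $v_i$ to 0. Add a gene $z_t$ that records the value of $Z$ in copy $t$ and takes a fresh value at every other sample.

A stratum with one sample contributes nothing to $G^2$. Hence $t$ is supported given $z_t$, and both statistics equal those of $T$. The conclusion of Theorem 1(b) follows for such measures, with $|\mathbb S||T|$ samples in place of a constant number.

**Complete lists:** We construct $4|\mathbb S|$ samples that support exactly the V-structures in $\mathbb S$. Add one gene $r$. For each $t=(a\to c\leftarrow b)$, form a block of four samples indexed by $\alpha,\beta\in\{0,1\}$. In this block put

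$$a=(t,\alpha),\qquad b=(t,\beta),\qquad c=(t,\alpha\beta),$$

and give every other gene the value $(t,0)$.

Every gene reveals the block. Thus any two genes are dependent given $\emptyset$, and independence given a nonempty set $Z$ can be checked block by block. In block $t$, the pairs $\{a,c\}$ and $\{b,c\}$ are dependent whatever $Z$ is. The pair $\{a,b\}$ is dependent exactly when $c\in Z$, and all other pairs are independent.

Consequently, for $g,g'\notin Z$, we have $g\perp g'\mid Z$ exactly when all three of the following hold:

- $Z$ is nonempty;
- no arc in $\mathbb S$ joins $g$ and $g'$;
- $Z$ contains no $c$ with $(g\to c\leftarrow g')\in\mathbb S$.

Adding $c$ to $Z$ can therefore destroy this independence only if $(g\to c\leftarrow g')\in\mathbb S$. Conversely, no arc joins the parents $u_i$ and $v_{1-i}$ of $t(u,v,i)$, so every member of $\mathbb S$ is supported with $Z=\{r\}$.
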